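# When Do Test Scores Work? Team Selection and a Single Shared Resource

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of selecting a team of $k$ agents with independent random performances, using only scores computed for each agent in isolation. Previous work gives sufficient conditions for such test scores to be nearly optimal, and examples where they fail. We give a characterization. For every symmetric monotone submodular production function, on any space of individual outcomes, three quantities agree up to absolute constant factors: the approximation ratio of the best test, the largest gain from regrouping a workforce into the same number of teams, and the distance to a model in which team members interact only by sharing one divisible resource. The same holds for all subadditive functions of scalar performances.

For submodular functions, we also show that $m$ continuous scores per agent, with an arbitrary selection rule, improve on a single ranking by a factor of at most $O(m^2)$. The proof uses the topological Tverberg theorem. As consequences of the characterization, constant-factor tests for individual projects yield a constant-factor test-score algorithm for assigning agents to many projects, and the worst-case ratio of the best test for agents with $d\le k^{1/4}$ skills is $\Theta(d\log k)$.

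## 1 Introduction

Hiring, admissions and online labour platforms all form groups by evaluating individuals. The output of a group is rarely the sum of individual outputs, so it is natural to ask when this practice can be justified.

Formally, each agent $i$ in a pool $N$ contributes an independent random outcome $X_i$. A team $S$ has value $u(S)=\mathbf E[g(\{X_i:i\in S\})]$, where $g$ is a symmetric production function. The **Team Selection** problem is
$$\text{maximize } u(S)\ \text{ subject to } |S|\le k. \tag{1}$$
With several projects, each having its own production function and outcome distributions, we obtain the **Welfare Maximization** problem:
$$\text{maximize } \sum_j u_j(S_j)\ \text{ over disjoint sets with } |S_j|\le k_j. \tag{2}$$

**Team Selection and the Reach of Individual Tests.** Kleinberg and Raghu [KR15] found a test whose $k$ highest scorers are within a constant factor of optimal when $g$ sums the top few performances. They also found submodular functions for which every test fails. Sekar, Vojnovic and Yun [SVY16, SVY21] introduced replication scores, which rate an agent by the value of a team of its independent copies. They showed that these scores are good whenever any scores are, and proved a constant factor under an extended diminishing returns condition. The question posed in [SVY21], of the conditions under which individual scores give nearly optimal groups, has lacked a structural answer.

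**Regrouping and Shared Resources.** Our answer uses two deterministic notions. The first is an obstruction: it may be possible to regroup the members of $n$ weak teams into $n$ strong teams. The second is a model of production: a team owns one unit of a divisible resource, each member has a concave output curve, and the resource is divided optimally. We prove that regrouping is the only obstruction to testing, and that up to a constant factor the shared resource is the only model in which testing works.

**Summary of Contributions.** Let $\alpha$ be the ratio of the best test, $\rho$ the largest gain from regrouping, and $\delta$ the multiplicative distance from $g$ to a shared-resource function.

- Our main result is that $\alpha$, $\rho$ and $\delta$ are within absolute constant factors of each other, for each $g$ and $k$ (Theorem 1). It covers submodular functions of arbitrary outcomes, such as vectors or sets of skills, and subadditive functions of scalar outcomes.
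- For submodular functions, the characterization extends from rankings to all algorithms that see a bounded number of continuous scores per agent (Theorem 2). For finitely many outcomes, $\alpha$ can be estimated within a constant factor in polynomial time (Proposition 1).
- If every project admits a test with ratio $\alpha$, then test scores solve Problem (2) within a factor $O(\alpha)$ (Theorem 3). In particular, the logarithmic loss in [SVY16, SVY21] is not inherent to test scores.
- Every subadditive function of $d$ skills, in the sense of Section 4, admits a test with ratio $O(d\log k)$, and this is tight (Theorem 4). For scalar outcomes, the equivalence of $\alpha$ and $\rho$ also holds under bounded complementarities (Theorem 5).

**Related Work.** The closest result is the equivalence between good scores and replication scores in [SVY16]. It identifies the score to try, but does not describe the functions for which it succeeds. Lee, Vojnovic and Yun [LVY20] treat budget constraints under extended diminishing returns. Vojnović and Wang [VW22] obtain constant-factor sketches from distributions with $O(k\log k)$ support points, under homogeneity or concavity assumptions. Mehta et al. [MNPR20] study the largest and second largest performance.

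Several of our ideas have precedents elsewhere. Lemma 1 is a quantitative form of the separation argument that characterizes weighted voting games by trade robustness [TZ92]. The principle that a functional whose value on a mixture lies between its values on the components is implicitly linear appears in Dekel's work on betweenness [Dek86]. For norms, and up to constants, it appears in the characterization of Orlicz spaces by Montgomery-Smith and Semenov [MS98]. Lemma 2(a) uses a covering argument familiar from [Fei09], and Lemma 3 is an ex ante relaxation in the style of [Ala11]. Grouping entries by dyadic rank, as we do for Theorem 4, is standard for symmetric norms; see for example [PRS23].

**Outline of the Paper.** Section 2 gives the model and three lemmas. Section 3 presents the characterization and its consequence for welfare maximization. Section 4 treats multiple skills and complementarities, and Section 5 concludes. Examples and proofs are in the appendices.

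## 2 Model and Preliminary Results

### 2.1 Production Functions and Agents

Let $\Omega$ be an arbitrary set of outcomes. A *profile* is a finite multiset of outcomes. We write $A+B$ for multiset union and $rA$ for the union of $r$ copies of $A$, and we identify an outcome with a profile of size one. For a weight function $w$ on $\Omega$, $w(A)$ is the sum of $w$ over the entries of $A$.

A *production function* $g$ maps profiles to $\mathbb R_+$, with $g(\emptyset)=0$ and $g(A)\le g(A+B)$. It is

- *subadditive* if $g(A+B)\le g(A)+g(B)$;
- *submodular* if $g(A+B+x)-g(A+B)\le g(A+x)-g(A)$, which implies subadditivity;
- *scalar* if $\Omega\subseteq\mathbb R_+$ and raising an entry never lowers $g$.

The *type* of an agent is a finitely supported measure $F$ on $\Omega$ of total mass at most one. The agent contributes $x$ with probability $F(x)$, and nothing with the remaining probability. In the usual scalar models, contributing nothing is performing at level zero. We write $e_x$ for the type that always contributes $x$.

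A team with types $F_1,\dots,F_r$ has value
$$u(F_1,\dots,F_r)=\mathbf E[g(X_1+\dots+X_r)],$$
where the contributions $X_i$ are independent. This value is affine and non-decreasing in each $F_i$. As a function of the set of agents, it inherits subadditivity and submodularity from $g$. The *replication score* of [SVY16] is $a^r(F)=u(F,\dots,F)$, with $r$ arguments.

Throughout, the team size $k$ is fixed, and a profile is *feasible* if it has at most $k$ entries.

### 2.2 Regrouping Gain and Shared-Resource Functions

**Definition 1** (regrouping gain). A *regrouping* consists of feasible profiles satisfying $A_1+\dots+A_n=B_1+\dots+B_n$, for some $n\ge1$. The gain $\rho_k(g)$ is the least $\rho\ge1$ such that every regrouping satisfies
$$\min_j g(B_j)\le\rho\,\max_j g(A_j).$$
It is infinite if no such $\rho$ exists.

**Definition 2** (shared-resource function). Suppose that each outcome $x$ has a continuous, concave, non-decreasing curve $h_x:[0,1]\to\mathbb R_+$. The associated *shared-resource function* is
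$$v(x_1+\dots+x_r)=\max\Big\{\sum_i h_{x_i}(y_i):\ y_i\ge0,\ \sum_i y_i\le1\Big\}.$$
The distance $\delta_k(g)$ is the infimum of all $\delta\ge1$ for which some such $v$ satisfies $v\le g\le\delta v$ on feasible profiles.

Appendix A shows that the classic models of production have exactly this form.

### 2.3 Theoretical Framework: Weights, Resampling and Sketches

A bound on the regrouping gain allows each level of production to be recognized by an additive rule.

**Lemma 1.** *Suppose that $\rho=\rho_k(g)$ is finite. For every $t>0$ there is $w_t:\Omega\to[0,1]$ such that, for all feasible $A$,*

*(W1) if $g(A)\le t$, then $w_t(A)\le1$;*

*(W2) if $w_t(A)<1$, then $g(A)\le\rho t$.*

The next lemma lets identical random agents imitate a given profile. For feasible $A$ and $n\ge k$, let $A/n$ be the type that puts mass $1/n$ on each entry of $A$, counted with multiplicity.

**Lemma 2.** *Let $g$ be subadditive and let $A$ be feasible.*

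*(a) We have $a^k(A/(2k))\ge g(A)/6$.*

*(b) If $g$ is also submodular or scalar, then $a^k(A/k)\le4g(A)$.*

Finally, taking expectations preserves the shared-resource form within a factor of two. Given curves $h_x$, define for $y\in[0,1]$
$$H_F(y)=\max\Big\{\sum_xF(x)h_x(y_x):\ y_x\in[0,1],\ \sum_xF(x)y_x\le y\Big\}.$$
This is the expected output of an agent who may use an amount $y$ of the resource on average. It is non-negative, concave and non-decreasing in $y$. For a team $S$, let
$$V(S)=\max\Big\{\sum_{i\in S}H_{F_i}(y_i):\ y_i\ge0,\ \sum_{i\in S}y_i\le1\Big\}.$$

**Lemma 3.** *If $v\le g\le\delta v$ on feasible profiles, then $V(S)/2\le u(S)\le\delta V(S)$ whenever $|S|\le k$.*

## 3 Approximation Guarantees of Test-Score Algorithms

### 3.1 Test-Score Algorithms

A *test* is any real-valued function of an agent's type. It may depend on $g$ and $k$, but not on the pool. We express approximation ratios as numbers that are at least one.

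**Definition 3.** A test has *ratio* $\alpha$ if, in every finite pool of at least $k$ agents, every set $S^*$ of $k$ highest scorers satisfies $u(\mathrm{OPT})\le\alpha\,u(S^*)$. Here $\mathrm{OPT}$ solves (1). Let $\alpha_k(g)$ be the infimum of the ratios of all tests.

Let $L$ and $U$ be teams of size $k$, where each member of $U$ scores at least as high as each member of $L$. Applying the definition to the pool of these $2k$ agents gives
$$u(L)\le\alpha\,u(U). \tag{3}$$
In particular, if $F$ and $G$ are the lowest and highest scoring types in a team $S$ of size $k$, then
$$a^k(F)/\alpha\le u(S)\le\alpha\,a^k(G). \tag{4}$$
Our lower bounds for tests use only (3). They therefore also hold when ties are broken by a fixed order on types.

### 3.2 Team Selection

**Theorem 1.** *For every subadditive $g$ and every $k$,*
$$\alpha_k(g)\le1+4\,\delta_k(g)\qquad\text{and}\qquad\delta_k(g)\le32\,\rho_k(g).$$
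*If $g$ is also submodular or scalar, then*
$$\rho_k(g)\le24\,\alpha_k(g).$$

The test behind the first inequality is the *fair-share score* $kH_F(1/k)$. It measures what an agent produces with an equal share of the resource on average.

The theorem provides a certificate in both directions. One regrouping with a large gain rules out all tests. If there is no such regrouping, a good test exists.

A practitioner might collect several scores per agent and combine them by an elaborate rule. An *algorithm with $m$ continuous scores* has a fixed map from types to $\mathbb R^m$ that is continuous on the types supported in any given finite set. It sees only $g$, $k$ and the agents' score vectors. It then selects at most $k$ agents by an arbitrary, possibly randomized, rule. It has ratio $\gamma$ if, on every pool, its expected value is at least $u(\mathrm{OPT})/\gamma$.

Means, moments and replication scores are all continuous. Some regularity is necessary, since for finite $\Omega$ one real number can encode a whole type.

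**Theorem 2.** *Let $g$ be submodular. If an algorithm with $m$ continuous scores has ratio $\gamma$, then the replication test $a^k$ has ratio at most $41m^2\gamma$. Its ratio is also at most $1+2\alpha_k(g)$.*

The second sentence is essentially the argument of [SVY16]. Together, the two theorems give the following.

**Corollary 1.** *For any family of pairs $(g,k)$ with $g$ submodular, the following are equivalent.*

1. *Algorithms with a bounded number of continuous scores achieve a bounded ratio.*
2. *Ranking by a single test achieves a bounded ratio.*
3. *The regrouping gain is bounded.*
4. *The functions are within a bounded factor of shared-resource functions on feasible profiles.*

For submodular functions, these conditions have an explicit form. For $t>0$, let
$$\pi_t(x)=\max_{1\le r\le k}\frac{(g(rx)-t)^+}{r},\qquad \sigma_k(g)=\sup\Big\{\frac{g(B)}t:\ t>0,\ |B|\le k,\ \pi_t(B)\le t\Big\}.$$

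**Proposition 1.** *If $g$ is submodular and not identically zero, then $\rho_k(g)\le\sigma_k(g)\le4\delta_k(g)$. For finite $\Omega$, a randomized algorithm with value queries to $g$ estimates $\alpha_k(g)$ within an absolute constant factor in time polynomial in $|\Omega|$ and $k$.*

Without submodularity, replication scores cannot replace the test of Theorem 1.

**Claim 1.** *There is a subadditive $g$ with $\alpha_k(g)\le k$ for which the replication test has ratio at least $k^2/2$.*

### 3.3 Welfare Maximization

A test only has to rank agents for a single project. By Theorem 1, its existence nevertheless forces enough structure to estimate the value of every team.

Let each agent report the $k+1$ scores $H_F(r/k)$, for $0\le r\le k$. Call the $k$ differences between consecutive scores its *increments*. Define
$$\widehat V(S)=\sum_{i\in S}H_{F_i}(0)+\big(\text{sum of the $k$ largest increments of the members of }S\big). \tag{5}$$
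For Problem (2), define $\widehat V_j$ in this way for each project, with $k=k_j$. The greedy algorithm repeatedly assigns an unassigned agent to a project with a vacancy, choosing the pair that increases $\sum_j\widehat V_j(S_j)$ the most. Given the scores, it runs in polynomial time.

**Theorem 3.** *Suppose that each $g_j$ satisfies $v_j\le g_j\le\delta v_j$ on profiles of size at most $k_j$, for a shared-resource function $v_j$. Then*
$$\widehat V_j(S)/2\le u_j(S)\le2\delta\,\widehat V_j(S)\qquad\text{for }|S|\le k_j,$$
*and the greedy algorithm has ratio at most $12\delta$ for Problem (2).*

*Consequently, if each $g_j$ is submodular, or scalar and subadditive, then test scores achieve ratio $O(\max_j\alpha_{k_j}(g_j))$.*

## 4 Multiple Skills and Complementarities

Theorem 1 reduces the design of a test to a deterministic counting problem. We apply it to agents with several skills, a direction proposed in [SVY16].

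Let $\Omega=\mathbb R_+^d$, and let $A^{(c)}$ be the profile obtained by projecting every entry of $A$ onto the $c$-th axis. We call $g$ a *$d$-skill function* if it is subadditive, is non-decreasing in each coordinate of each entry, and satisfies $g(A)\le\sum_cg(A^{(c)})$. For $d=1$ these are exactly the scalar subadditive functions on $\mathbb R_+$. For general $d$, they include the monotone norms of the performance matrix that are symmetric in the agents.

**Theorem 4.** *Every $d$-skill function satisfies $\rho_k(g)\le d(2\log_2k+3)$, and so admits a test with ratio $O(d\log k)$ for $k\ge2$. For all large $k$ and all $d\le k^{1/4}$, some $d$-skill function has $\alpha_k(g)=\Omega(d\log k)$.*

Diminishing returns are not needed for the link between testing and regrouping. For $K\ge2$, say that $g$ is *$K$-bounded* if
$$g(A+B)\le K\max\{g(A),g(B)\}.$$

**Theorem 5.** *For each $K$ there is a constant $C_K$ such that every scalar $K$-bounded $g$ satisfies*
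$$\rho_k(g)/C_K\le\alpha_k(g)\le C_K\,\rho_k(g)\qquad\text{for all }k.$$

For example, $(\sum_i x_i^p)^{1/p}$ with $0<p<1$ is $2^{1/p}$-bounded and has regrouping gain one. It therefore admits a test whose ratio is independent of $k$, although the members are complements. Some limit on complementarity is needed.

**Claim 2.** *Let $k\ge2$, and let $g(A)$ be the $k$-th largest entry of $A$, or zero if $|A|<k$. Then $\rho_k(g)=1$ and $\alpha_k(g)=\infty$.*

## 5 Conclusion

For submodular production, and for subadditive production with scalar performances, individual tests select nearly optimal teams exactly when production is close to the sharing of one resource. When it is not, the loss of the best test is the gain from regrouping, up to a constant factor. We have not optimized the constants.

Several questions remain. We do not claim the last inequality of Theorem 1 for subadditive functions that are neither submodular nor scalar, because Lemma 2(b) can fail for them. Our construction of the curves $h_x$ uses exponentially many linear constraints, and an efficient construction for general subadditive functions would be useful. It also remains to find the best dependence on $m$ in Theorem 2, and to treat unbounded complementarities.

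## A Catalogue of Shared-Resource Functions

| Production | Value | Curve $h_x(y)$ |
|---|---|---|
| Best-shot | $\max_i x_i$ | $xy$ |
| Top-$r$ | sum of the $r$ largest entries | $x\min\{1,ry\}$ |
| CES, $p\ge1$ | $(\sum_i x_i^p)^{1/p}$ | $xy^{1-1/p}$ |
| Total production | $f(\sum_i x_i)$, with $f$ concave and increasing, $f(0)=0$ | $yf(x/y)$, extended continuously to $y=0$ |
| Fractional knapsack | best packing of items $x=(\text{value }b,\text{ size }c)$ in unit capacity | $b\min\{1,y/c\}$ |

The third and fourth rows follow from the inequalities of Hölder and Jensen, with their equality cases. The success probability $1-\prod_i(1-q_i)$ is total production with $f(z)=1-e^{-z}$ and $x_i=-\ln(1-q_i)$.

For a function far from this form, let $g$ count distinct outcomes, with $|\Omega|=k$. The $k$ profiles $kx$, for $x\in\Omega$, each have value $1$. They regroup into $k$ profiles of value $k$, so $\rho_k(g)\ge k$.

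## B Proof of Lemmas

### B.1 Proof of Lemma 1

First let $\Omega$ be finite, and view profiles as integer vectors. Let $\mathcal A$ be the set of feasible profiles of value at most $t$, and $\mathcal B$ the set of those of value greater than $\rho t$. If $\mathcal B$ is empty, take $w_t=0$.

Otherwise, we claim that the convex hulls of $\mathcal A$ and $\mathcal B$ are disjoint. If they met, there would be equal convex combinations with rational coefficients. Clearing denominators would give a regrouping with $\min_j g(B_j)>\rho t\ge\rho\max_j g(A_j)$, which is impossible.

Hence there are $w\in\mathbb R^\Omega$ and $c$ such that $w(A)<c<w(B)$ for all $A\in\mathcal A$ and $B\in\mathcal B$. Since $\emptyset\in\mathcal A$, we have $c>0$, and we scale so that $c=1$.

Put $w_t(x)=\min\{1,\max\{0,w(x)\}\}$. Deleting the entries of negative weight from a member of $\mathcal A$ leaves a member of $\mathcal A$, which proves (W1). Every $B\in\mathcal B$ still has $w_t(B)\ge1$, which proves (W2).

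For infinite $\Omega$, each requirement $w_t(A)\le1$ or $w_t(B)\ge1$ defines a closed subset of the compact space $[0,1]^\Omega$. Any finitely many of these requirements involve finitely many outcomes, so they can be met. By compactness, all of them can be met at once. ∎

### B.2 Proof of Lemma 2

**Part (a).** Place the entries of $A$ in $2k$ slots, leaving the remaining slots empty. Each of the $k$ agents draws a uniformly random slot. Let $Z$ be the number of distinct slots drawn. Given $Z=z$, the set of slots drawn is a uniformly random set of size $z$.

All slots can be covered by $\lceil2k/z\rceil\le4k/z$ sets, each distributed as a uniformly random set of size $z$: take consecutive arcs in a random cyclic order. By subadditivity, such a set has expected value at least $zg(A)/(4k)$. Finally, $\mathbf E Z\ge2k(1-e^{-1/2})\ge2k/3$.

**Part (b).** Write $A=x_1+\dots+x_r$. Let $A^*$ be the profile produced by $k$ agents of type $A/k$, and let $n_i$ be the number of times that entry $i$ is drawn. Then $\mathbf E n_i=1$.

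If $g$ is submodular, then
$$\mathbf E g(A^*)\le g(A)+\sum_i\mathbf E[n_i]\big(g(A+x_i)-g(A)\big)\le2g(A).$$
For the last step, bound the $i$-th difference by $g(x_1+\dots+x_i)-g(x_1+\dots+x_{i-1})$ and sum.

If $g$ is scalar, order the entries so that $x_1\ge\dots\ge x_r$, and put $N_j=n_1+\dots+n_j$. Let $R$ be the least positive integer such that $N_j\le Rj$ for all $j$. Then $|A^*|\le Rr$, and the $l$-th largest entry of $A^*$ is at most $x_{\lceil l/R\rceil}$. Therefore
$$g(A^*)\le g(RA)\le Rg(A).$$
Since $\mathbf E\,2^{N_j}=(1+j/k)^k\le e^j$, for integers $z\ge3$ we have
$$\Pr[R>z]\le\sum_{j\ge1}e^j\,2^{-zj-1}\le2^{2-z}. \tag{6}$$
Thus $\mathbf E R\le3+\sum_{z\ge3}2^{2-z}=4$. ∎

### B.3 Proof of Lemma 3

Let $X_S$ be the random profile of the team. It suffices to show that $V(S)/2\le\mathbf E\,v(X_S)\le V(S)$.

For the upper bound, let $Y_i$ be the share of agent $i$ in an optimal division for $X_S$. Put $y_{i,x}=\mathbf E[Y_i\mid X_i=x]$. Then $\sum_{i,x}F_i(x)y_{i,x}\le1$, and Jensen's inequality gives
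$$\mathbf E\,v(X_S)\le\sum_{i,x}F_i(x)h_x(y_{i,x})\le V(S).$$

For the lower bound, take shares $y_{i,x}$ that attain $V(S)$. Let $Y_i=y_{i,X_i}$, with share and output zero if agent $i$ contributes nothing. Let $Z_i=\sum_{j\ne i}Y_j$.

Give agent $i$ the share $Y_i/(1+Z_i)$. These shares sum to at most one, because $1+Z_i\ge\sum_jY_j$. By concavity and non-negativity, agent $i$ produces at least $h_{X_i}(Y_i)/(1+Z_i)$.

The variable $Z_i$ is independent of $X_i$ and has mean at most one. Hence $\mathbf E[1/(1+Z_i)]\ge1/2$, and summing over $i$ completes the proof. ∎

## C Proof of Theorems

### C.1 Proof of Theorem 1

**From a test to a bound on regrouping.** Fix a test of ratio $\alpha$ and a number $\theta>0$. Call a type $F$ *low* if every team of $k$ types scoring no higher than $F$ has value at most $\theta$. Otherwise call it *high*.

A team of $k$ low types has value at most $\theta$, as we see by considering its highest scorer. A team of $k$ high types has value greater than $\theta/\alpha$, as we see by considering its lowest scorer and applying (3). In particular, the zero type is low.

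For each outcome $x$, define
$$p_x=\sup\{p\in[0,1]:\ pe_x\text{ is low}\},\qquad F_x=p_xe_x.$$
The type $F_x$ is a limit of low types of the form $pe_x$. If $p_x<1$, it is also a limit of high types of this form. Since $u$ is affine in each argument, we may pass to limits and then to mixtures. We obtain:

- **(L)** every mixture $G$ of the zero type and the types $F_x$ satisfies $a^k(G)\le\theta$;
- **(H)** every mixture $G$ of types $F_x$ with $p_x<1$ satisfies $a^k(G)\ge\theta/\alpha$.

By (H), every $p_x$ is positive. Set $w(x)=1/(kp_x)$ if $p_x<1$, and $w(x)=0$ otherwise.

Let $A=\sum_i x_i$ be feasible with $w(A)\ge1$. The mixture $\sum_i\frac{w(x_i)}{w(A)}F_{x_i}$ is covered by (H). It puts mass at most $1/k$ on each entry of $A$. By monotonicity and Lemma 2(b),
$$\theta/\alpha\le a^k(A/k)\le4g(A). \tag{7}$$

Next, let $B=\sum_i x_i$ be feasible with $w(B)\le1$. Then
$$B/(2k)=\sum_i\frac1{2kp_{x_i}}F_{x_i},$$
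and the coefficients sum to at most $(w(B)+|B|/k)/2\le1$. By Lemma 2(a) and (L),
$$g(B)\le6\,a^k(B/(2k))\le6\theta. \tag{8}$$

Now take any regrouping and any $\theta>4\alpha\max_jg(A_j)$. By (7), every $A_j$ has weight less than one. Regrouping preserves the total weight, so some $B_j$ has weight less than one. By (8), $\min_jg(B_j)\le6\theta$. Letting $\theta$ decrease to $4\alpha\max_jg(A_j)$ gives $\rho_k(g)\le24\alpha$.

**From a bound on regrouping to a shared resource.** Let $\rho=\rho_k(g)$, which is at most $k$ by subadditivity. Call the integer powers of two, including negative powers, *levels*. Using the weights of Lemma 1, define for each level $s$
$$\psi_s(x)=\begin{cases}s\,w_s(x)&\text{if }g(x)\le s,\\ g(x)&\text{otherwise,}\end{cases}\qquad\text{and let}\qquad h_x(y)=\inf_s\{\psi_s(x)+sy\}.$$
Each $h_x$ is an infimum of non-negative increasing affine functions on $[0,\infty)$. It is therefore concave, non-decreasing and continuous. Let $v$ be the corresponding shared-resource function, and fix a feasible $A=\sum_i x_i$.

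For any level $s\ge g(A)$, (W1) gives $v(A)\le\psi_s(A)+s\le2s$. Hence $v(A)\le4g(A)$.

For the other direction, we first show that every feasible $B$ and every level $s$ satisfy
$$g(B)\le\rho\,(2\psi_s(B)+s). \tag{9}$$
An entry with $g(x)>s$ or $w_s(x)\ge1/2$ satisfies $g(x)\le2\psi_s(x)$. Let $B'$ consist of the other entries. Pack them into groups, closing a group as soon as its $w_s$-weight reaches $1/2$. There are at most $2w_s(B')+1$ groups. Each has weight less than one, and so has value at most $\rho s$ by (W2). Subadditivity now gives (9).

For a level $t$, let $\varphi_t(x)=\inf_{s\le t}\psi_s(x)$. Assign each entry of $A$ to a level at most $t$, and apply (9) to the entries assigned to each level. The levels at most $t$ sum to $2t$. Taking the infimum over assignments gives
$$g(A)\le2\rho\,(\varphi_t(A)+t).$$

Suppose that $g(A)>0$, and let $t$ be the largest level not exceeding $g(A)/(4\rho)$. Then $\varphi_t(A)\ge t$. Choose the shares $y_i=\varphi_t(x_i)/\varphi_t(A)$. Considering the levels $s\le t$ and $s>t$ separately, we get
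$$h_{x_i}(y_i)\ge\min\{\varphi_t(x_i),\,ty_i\}=ty_i.$$
Thus $v(A)\ge t\ge g(A)/(8\rho)$. The shared-resource function $v/4$ shows that $\delta_k(g)\le32\rho$.

**From a shared resource to a test.** Suppose that $v\le g\le\delta v$ on feasible profiles, and use the score $kH_F(1/k)$. Let $\tau$ be the lowest score in the selected team $S^*$. Equal shares give $V(S^*)\ge\tau$, so $u(S^*)\ge\tau/2$ by Lemma 3.

Concavity and monotonicity give $H_F(y)\le(1+ky)H_F(1/k)$. The set $T=\mathrm{OPT}\setminus S^*$ has at most $k$ members, each with score at most $\tau$. It follows that $V(T)\le2\tau$. By subadditivity and Lemma 3,
$$u(\mathrm{OPT})\le u(S^*)+u(T)\le u(S^*)+2\delta\tau\le(1+4\delta)\,u(S^*).\qquad∎$$

### C.2 Proof of Theorem 2

We use the topological Tverberg theorem [BSS81]: *if $r$ is prime, then every continuous map from a simplex with $(m+1)(r-1)+1$ vertices to $\mathbb R^m$ takes the same value at $r$ points lying in pairwise vertex-disjoint faces.*

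Fix a team $S$ with types $F_1,\dots,F_k$. Put $D=u(S)$ and $b=\max_ia^k(F_i)$. The main step is to prove
$$D\le20m^2\gamma\,b. \tag{10}$$
We may assume that $D>0$. Let $c_i=u(F_1,\dots,F_i)-u(F_1,\dots,F_{i-1})$. Then $\sum_i c_i=D$, and submodularity gives $u(T)\ge\sum_{i\in T}c_i$ for all $T\subseteq S$.

**A long list in which every team is strong.** Set $\eta=D/((2m+3)k)$. For each $i$ with $c_i\ge\eta$, let $p_i=\eta/c_i$, and put $\lfloor1/p_i\rfloor$ copies of the type $p_iF_i$ in a list. The length of the list is at least $D/\eta-k=2(m+1)k$.

Consider any $k$ positions in the list, and suppose that $n_i$ of them come from agent $i$. Then $n_ip_i\le1$. Regard each copy as active with probability $p_i$, and as having type $F_i$ when active. For each $i$, keep one active copy if there is one. This shows that the team has value at least
$$\sum_ic_i\big(1-(1-p_i)^{n_i}\big)\ge\frac12\sum_ic_in_ip_i=\frac{k\eta}2=\frac D{4m+6}. \tag{11}$$

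**Types that the scores cannot distinguish.** Choose a prime $r$ with $k\le r\le2k$. Label the vertices of a simplex with $(m+1)(r-1)+1$ distinct positions of the list. Map each point of the simplex to the score vector of the corresponding mixture of types. This map is continuous.

The Tverberg theorem gives types $G_1,\dots,G_r$ that have identical scores and are mixtures over disjoint sets of positions. Since $u$ is affine in each argument, (11) implies
$$u(G_1,\dots,G_k)\ge D/(4m+6).$$

One of the $r$ sets has at most $m+1$ positions. Number the types so that this set belongs to $G_1$. Split the profile of $k$ replicas of $G_1$ according to the mixture component that each replica draws. Each part is distributed as the profile of $k$ replicas of a type dominated by some $F_i$. By subadditivity,
$$a^k(G_1)\le(m+1)b.$$

**The pool.** Take $k$ special agents with types $G_1,\dots,G_k$, and $n$ further agents of type $G_1$. Present them in uniformly random order. All score vectors are equal, so the algorithm selects a special agent with probability at most $k^2/(n+k)$. Averaging its guarantee over the orders gives
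$$u(\mathrm{OPT})\le\gamma\Big((m+1)b+\frac{k^2}{n+k}\,u(\mathrm{OPT})\Big).$$
We also have $u(\mathrm{OPT})\ge D/(4m+6)$. Letting $n\to\infty$ yields $D\le(4m+6)(m+1)\gamma b$, which proves (10). Padding with zero types extends (10) to smaller teams.

**The replication test.** For a team $S$ of size $k$, submodularity gives $a^k(F_i)\le u(S)+kc_i$. Averaging over $i$ gives $\min_ia^k(F_i)\le2u(S)$.

Let $S^*$ be selected by replication scores, and let $\tau$ be its lowest score. Applying (10) to $\mathrm{OPT}\setminus S^*$,
$$u(\mathrm{OPT})\le u(S^*)+20m^2\gamma\,\tau\le(1+40m^2\gamma)\,u(S^*).$$
Using (4) in place of (10) gives the ratio $1+2\alpha_k(g)$. ∎

### C.3 Proof of Proposition 1

Let $A=\sum_i x_i$ satisfy $g(A)\le t$, and let $c_i$ be the successive marginal values of its entries. Submodularity gives $g(rx_i)\le t+rc_i$, so
$$\pi_t(A)\le\sum_i c_i\le t.$$
Taking $A=x$ and $t=g(x)>0$ shows that $\sigma_k(g)\ge1$.

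In a regrouping, take any positive $t\ge\max_jg(A_j)$. Then some $B_j$ has $\pi_t(B_j)\le t$, and so $g(B_j)\le\sigma_k(g)t$. Hence $\rho_k(g)\le\sigma_k(g)$.

Now suppose that $v\le g\le\delta v$ on feasible profiles. For $r\le k$,
$$h_x(1/r)\le g(rx)/r\le\pi_t(x)+t/r.$$
Let $B$ be feasible with $\pi_t(B)\le t$, and let $y_i$ be optimal shares for $B$. Put $r_i=\min\{k,\lfloor1/y_i\rfloor\}$, with $r_i=k$ if $y_i=0$. Then $y_i\le1/r_i\le1/k+2y_i$. It follows that $v(B)\le\pi_t(B)+3t\le4t$, and so $\sigma_k(g)\le4\delta$.

For the algorithm, only pairs $(t,B)$ with $g(B)\ge t$ matter. If $x$ is the most valuable entry of such a $B$, then $g(x)/2\le t\le kg(x)$. Rounding $t$ up to a power of two preserves the constraint and loses a factor of at most two. This leaves $O(|\Omega|\log(2k))$ values of $t$.

For each value, we maximize a monotone submodular function under two knapsack constraints, on a ground set with $k$ copies of each outcome. This problem has a randomized polynomial-time constant-factor approximation [KST09]. Theorem 1 turns the resulting estimate of $\sigma_k(g)$ into an estimate of $\alpha_k(g)$. ∎

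### C.4 Proof of Theorem 3

Fix a project and drop its index. Each agent's increments are non-increasing. Hence $\widehat V(S)$ is the optimum in the definition of $V(S)$ when shares are restricted to multiples of $1/k$. In particular, $\widehat V\le V$.

If $|S|\le k$, rounding the optimal shares up uses at most $2k$ increments. Their sum is at most twice the sum of the $k$ largest increments. Hence $V(S)\le2\widehat V(S)$, and Lemma 3 gives the stated bounds on $u$.

The second term of (5) equals
$$\int_0^\infty\min\{k,\ \text{number of increments in $S$ exceeding }z\}\,dz,$$
so $\widehat V$ is monotone and submodular. Feasible assignments are the common independent sets of two partition matroids on agent–project pairs. Under two matroid constraints, the greedy algorithm achieves at least one third of the maximum of a monotone submodular function [FNW78]. Therefore
$$\sum_ju_j(S_j)\ge\frac16\sum_j\widehat V_j(\mathrm{OPT}_j)\ge\frac1{12\delta}\sum_ju_j(\mathrm{OPT}_j).$$
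The last assertion follows from Theorem 1. ∎

### C.5 Proof of Theorem 4

**Proof of the upper bound.** Take a regrouping with $n$ teams, and put $b=\max_jg(A_j)$. Suppose first that $d=1$.

Rank all entries of the common union in decreasing order. For $0\le l\le\log_2k$, let block $l$ consist of the entries with ranks in $[n2^l,n2^{l+1})$. Fewer than $n$ entries lie outside the blocks, and each of them has value at most $b$ on its own.

If block $l$ is nonempty, some $A_j$ contains at least $2^l$ of the top $n2^l$ entries. Thus any collection of at most $2^l$ entries of block $l$ has value at most $b$.

If $B_j$ has $n_{jl}$ entries in block $l$, their joint value is therefore at most $(1+n_{jl}/2^l)b$. The average of this bound over $j$ is at most $2b$. Summing over the blocks and the remaining entries gives
$$\frac1n\sum_jg(B_j)\le(2\log_2k+3)\,b.$$

For general $d$, apply this bound to the projections onto each axis, which satisfy $g(A_j^{(c)})\le b$. Summing over $c$ bounds the average of $g(B_j)$, and hence its minimum, by $d(2\log_2k+3)b$. Theorem 1 supplies the test.

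**Proof of the lower bound.** Consider the $d$-skill function
$$g(A)=\max_c\ \sup_{z>0}\ z\cdot\#\{\text{entries of $A$ whose $c$-th coordinate is at least }z\}.$$
Let $l$ range over the integers with $k^{1/4}\le2^l\le k^{1/2}$. Let $M$ be the number of pairs $(c,l)$. Then $M=\Theta(d\log k)$, and $M\le\sqrt k$ for large $k$.

Let the type $F_{c,l}$ contribute $2^{-l}$ times the $c$-th unit vector with probability $M2^l/k$. Every such type has $a^k(F_{c,l})=M$.

Form a team $S$ of $k$ agents with at most $2k/M$ of each type. Let $N_{c,l}$ count its entries whose $c$-th coordinate is at least $2^{-l}$. This is a sum of independent indicators, with mean and variance at most $4\cdot2^l$. Hence
$$u(S)=\mathbf E\max_{c,l}2^{-l}N_{c,l}\le4+\Big(\sum_{c,l}4\cdot2^{-l}\Big)^{1/2}\le4+\sqrt{8dk^{-1/4}}<7.$$
By (4), $\alpha_k(g)\ge M/7$. ∎

### C.6 Proof of Theorem 5

Let $q=\log_2K$. Merging profiles in pairs shows that
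$$g(A_1+\dots+A_r)\le Kr^q\max_i g(A_i). \tag{12}$$

**Proof of the lower bound.** In the proof of Lemma 2(a), use (12) and bound the maximum by the sum. The conditional expected value given $Z=z$ is then at least $(z/(4k))^{q+1}g(A)/K$. Jensen's inequality gives
$$a^k(A/(2k))\ge6^{-q-1}g(A)/K.$$
In the proof of Lemma 2(b), we obtain $g(A^*)\le KR^qg(A)$. By (6), $\mathbf E R^q$ is bounded in terms of $q$.

Thus Lemma 2 holds with constants that depend on $K$. The first part of Appendix C.1 uses subadditivity only through that lemma, so it gives $\rho_k(g)\le C_K\alpha_k(g)$.

**Proof of the upper bound.** Assume that $\rho=\rho_k(g)$ is finite, and let the levels be the integer powers of $K$. Define
$$\psi_s(x)=\begin{cases}w_s(x)&\text{if }g(x)\le s,\\ g(x)/s&\text{otherwise,}\end{cases}\qquad\varphi_t(x)=\inf_{s\le t}\psi_s(x).$$
Score a type $F$ by the largest level $t$ such that $k\sum_xF(x)\varphi_t(x)\ge4$, or by zero if there is none. The score is finite, because (W1) gives $\varphi_t(x)\le1/k$ once $t\ge g(kx)$.

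*High scores give a strong team.* Suppose that $k$ agents all score at least a level $t$. Since $\varphi_t$ is non-increasing in $t$, we have $\sum_i\mathbf E\psi_t(X_i)\ge4$. Put
$$W=\sum_iw_t(X_i)\mathbf 1[g(X_i)\le t],\qquad Y_i=\frac{g(X_i)}t\,\mathbf 1[g(X_i)>t].$$
If $\mathbf EW\ge3$, then $\operatorname{Var}W\le\mathbf EW$ and Chebyshev's inequality give $\Pr[W>1]\ge1/4$. By (W1), the team has value at least $t/4$.

Otherwise, $\sum_i\mathbf EY_i\ge1$. If the event that at least one $Y_i$ is positive has probability at least $1/2$, the value is at least $t/2$. If not, then for each $i$ all the other $Y_j$ vanish with probability at least $1/2$. By independence, the value is then at least $\frac t2\sum_i\mathbf EY_i\ge t/2$. In every case, it is at least $t/4$.

*Low scores give a weak team.* We first show that a feasible $B$ with $\varphi_t(B)<1$ has $g(B)\le K\rho t$. Choose levels $s_i\le t$ for its entries such that $\sum_i\psi_{s_i}(x_i)<1$. Each term is less than one, so it equals $w_{s_i}(x_i)$.

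By (W2), the part $B_j$ assigned to level $tK^{-j}$ has value at most $\rho tK^{-j}$. Downward induction on $j$ gives $g(B_j+B_{j+1}+\cdots)\le K\rho tK^{-j}$. The case $j=0$ is the claim.

Now suppose that at most $k$ agents all score less than the level $t$. Put
$$\Phi=\sum_i\varphi_t(X_i),\qquad\Phi'=\sum_i\min\{1,\varphi_t(X_i)\}.$$
Then $\mathbf E\Phi\le4$. Leave entries with $\varphi_t\ge1/2$ as singletons, and pack the others by $\varphi_t$-weight as in the proof of (9). There are at most $2\Phi'+1$ groups.

A singleton $x$ has value at most $t\max\{1,\varphi_t(x)\}$, and every other group has value at most $K\rho t$. By (12), the realized value is at most
$$K^2\rho t\,(2\Phi'+1)^q(1+\Phi).$$
Removing one agent changes $\Phi'$ by at most one. Independence therefore gives
$$\mathbf E\big[(2\Phi'+1)^q\varphi_t(X_i)\big]\le\mathbf E\big[(2\Phi'+3)^q\big]\,\mathbf E\varphi_t(X_i).$$
Also, $\mathbf Ee^{\Phi'}\le e^{4(e-1)}$. Hence the team has value at most $C\rho t$, where $C$ depends only on $K$.

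*The selected team.* Let $\tau$ be the lowest score in $S^*$. If $\tau>0$, the two bounds above give
$$u(\mathrm{OPT}\setminus S^*)\le C\rho K\tau\le4CK\rho\,u(S^*).$$
If $\tau=0$, the second bound holds at every level, so $u(\mathrm{OPT}\setminus S^*)=0$. In both cases, the result follows from $u(\mathrm{OPT})\le K\big(u(S^*)+u(\mathrm{OPT}\setminus S^*)\big)$. ∎

### C.7 Proof of Claims 1 and 2

**Claim 1.** Take $k$ red and $k$ blue outcomes. Let $g$ be the number of distinct red outcomes, plus $2/k$ times the largest multiplicity of a blue outcome. This function is subadditive. Ranking by $a^1$ has ratio at most $k$ for every subadditive function, so $\alpha_k(g)\le k$.

Consider the pool with one deterministic agent for each outcome. Red agents have replication score $1$, and blue agents have replication score $2$. The selected blue team has value $2/k$, while the red team has value $k$. ∎

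**Claim 2.** If every $B_j$ in a regrouping has positive value, then all profiles on both sides have exactly $k$ entries. In that case $\min_jg(B_j)$ is the smallest entry overall, which is at most every $g(A_j)$. Hence $\rho_k(g)=1$.

For $M>1$, the types $e_1$ and $M^{-1/k}e_M$ both have replication score one. A team of $k$ agents that uses both of these types, and no others, has value at most $M^{-1/k}$. By (4), $\alpha_k(g)\ge M^{1/k}$ for every $M$. ∎
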